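# Saddle Avoidance and Its Failure for Conflict-Averse Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient manipulation methods for multi-task learning replace the average gradient by a direction that harms individual tasks less. Conflict-Averse Gradient descent (CAGrad) does so while still decreasing the average loss and driving its gradient to zero. Plain gradient descent has a further property: from a random start, it almost surely avoids strict saddle points. We ask whether CAGrad keeps this property, and find that the answer depends on the number of tasks. With two tasks and small steps, CAGrad almost surely avoids a generic saddle. With three or more tasks, for every radius $c\in(0,1)$ and all small step sizes, it can converge to a nondegenerate saddle from an open set of initial points. This failure survives all small perturbations of the losses, and the limit can be a point at which every task could be improved. We also give an adaptive choice of the radius that restores avoidance of generic saddles for any number of tasks.

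## 1 Introduction

Multi-task learning trains one model on several losses, usually by minimizing their average. Since the average gradient may increase some of the losses, many methods modify it [7, 19]. Liu et al. [12] proposed CAGrad, which searches a ball around the average gradient for the direction that best serves the worst task. Its appeal is that it reduces conflict without changing the objective.

CAGrad is presented in [12] as converging to a minimum of the average loss, while the theorem proved there concerns stationarity. For gradient descent (GD) the difference is small, because almost no initial point leads to a strict saddle [10, 11]. CAGrad differs from GD by a relative amount $c$ and decreases the same loss at every step. One would expect it to avoid saddles too, at least for small $c$. To our knowledge, this has not been studied.

We prove three results.

1. **Three tasks can trap CAGrad, however small $c$ is.** The trap occurs on an open set of problems, which includes quadratic ones (Theorem 1).
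2. **Two tasks generically cannot.** Thus three is the smallest number of tasks for which a trap is stable under both perturbing the losses and reducing the step size (Theorem 2).
3. **The radius is responsible.** If it is tied to the remaining conflict, generic saddles are avoided for any number of tasks, and the guarantee of [12] is retained (Theorem 3).

Section 5 shows that the second result needs a genericity assumption. A saddle at which both task gradients vanish can attract all but an exponentially small fraction of initial points.

## 2 Background

### 2.1 Multi-task Learning and CAGrad

Let $L_1,\dots,L_K$ be losses on $\mathbb R^m$, let $L_0=\frac1K\sum_{i=1}^K L_i$, and write $g_i=\nabla L_i$. Throughout, the losses are $C^3$ with $H$-Lipschitz gradients, $0<c<1$, and $0<\alpha\le 1/H$. CAGrad iterates $\theta_{t+1}=\theta_t-\alpha d(\theta_t)$, where $d(\theta)$ solves

$$\max_{d}\ \min_{1\le i\le K}\langle g_i,d\rangle\quad\text{s.t.}\quad \|d-g_0\|\le c\|g_0\|. \tag{1}$$

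If there are several solutions, we take the one nearest to $g_0$. No tie occurs in our counterexamples. The proof of the convergence theorem in [12] shows that every feasible direction satisfies

$$L_0(\theta_{t+1})\le L_0(\theta_t)-\tfrac{\alpha}{2}(1-c^2)\|g_0(\theta_t)\|^2. \tag{2}$$

### 2.2 Prior Guarantees and Saddle Points

**Definition.** The *local data* of a stationary point $\theta^*$ of $L_0$ are the vectors $a_i=g_i(\theta^*)$, $1\le i\le K$, which sum to zero, and the symmetric matrix $A=\nabla^2L_0(\theta^*)$. The point is a *strict saddle* if $A$ has a negative eigenvalue. It is a *regular saddle* if, in addition, $A$ is invertible and $a_1,\dots,a_K$ are affinely independent. Its *basin* is the set of $\theta_0$ for which $\theta_t\to\theta^*$.

When $m\ge K-1$, the two additional conditions hold on an open dense set of local data. For $K=2$, affine independence means $a_1\neq0$.

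For GD with $\alpha<1/H$, the basins of strict saddles are Lebesgue null [11]. The proof linearizes the update at the saddle. This is not available for CAGrad, whose radius $c\|g_0\|$ is not differentiable there. Moreover, the identity of the worst task can keep changing arbitrarily close to $\theta^*$.

## 3 Results

We state the results and explain their mechanisms here. The proofs are in Appendix A.

### 3.1 A Trap with Three Tasks

**Theorem 1 (Robust convergence to a saddle).** For every $c\in(0,1)$, $K\ge3$ and $m\ge4$, there are a nonempty open set $\mathcal U$ of local data and a number $\alpha_0>0$ such that the following holds whenever the local data of $\theta^*$ lie in $\mathcal U$.

1. $A$ is invertible and has exactly two negative eigenvalues.
2. There is a nonempty open set of initial points from which CAGrad converges linearly to $\theta^*$ for every $\alpha\le\alpha_0$.
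3. If $K=3$, then $\theta^*$ is a regular saddle, and every neighborhood of it contains a point where all three losses are strictly smaller.

In the construction, two nearly parallel tasks take turns being the worst. The dual weight between them varies linearly until it reaches the boundary of the simplex, where it saturates. After rescaling, the direction of $\theta_t-\theta^*$ therefore follows a linear system with saturated feedback:

$$\dot y=-By+k\,\sigma(\ell^\top By),\qquad \ell^\top k=1,\qquad \sigma(s)=\max\{-1,\min\{s,1\}\}. \tag{3}$$

The matrix $B$ carries the negative curvature of the saddle. The system is unstable when the feedback is saturated, and it conserves $\ell^\top y$ when the feedback is not. Neither regime is attracting, but switching between them can produce a stable oscillation. This oscillation holds the iterates in a cone of positive curvature while they approach $\theta^*$.

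**Remark.** Since $\mathcal U$ is open and $A$ is invertible, the trap persists under all $C^2$-small perturbations of the losses. It is realized by $L_i=\langle a_i,\theta\rangle+\frac12\theta^\top A_i\theta$ for any symmetric $A_i$ with average $A$. These losses can be modified far from the origin to be bounded below. Choosing $\|A_1\|\ge1/\alpha_0$ gives an example that is trapped at every step size $\alpha\le1/H$.

### 3.2 Convergence Analysis for Two Tasks

**Theorem 2 (Generic avoidance).** Let $K=2$ and let $\theta^*$ be a regular saddle. Put $\hat a=a_1/\|a_1\|$ and $P=I-\hat a\hat a^\top$. Assume:

> **(G)** The restriction of $PAP$ to $\hat a^\perp$ has simple eigenvalues, and none of its eigenvectors $x$ satisfies $|\langle\hat a,Ax\rangle|=c\|Ax\|$.

Then there is $\alpha_0>0$ such that the basin of $\theta^*$ is null for all but countably many $\alpha\le\alpha_0$.

Condition (G) holds on an open dense set of local data. Given simple eigenvalues, it excludes at most $m-1$ values of $c$.

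Two tasks are special because their gradients are opposite at $\theta^*$. To leading order, the CAGrad direction is then a positive multiple of $\nabla\phi(g_0)$ for an explicit convex function $\phi$. This yields a monotone Rayleigh quotient, which rules out the oscillation behind Theorem 1.

### 3.3 An Adaptive Radius

A convex potential of this kind can be built in for every $K$. Let $M=\max_{1\le i\le K}\|g_i\|$, and measure the conflict of a direction by

$$\psi(d)=\max\Big\{0,\,-\min_{1\le i\le K}\langle g_i,d\rangle\Big\}\big/M .$$

With $\beta=c/(1-c)$, define

$$d^\dagger=\arg\min_d\ \|d-g_0\|^2+\beta\,\psi(d)^2, \tag{4}$$

and set $d^\dagger=0$ if $M=0$.

**Dual objective.** Let $G$ be the matrix with columns $g_i/M$. We have $\frac\beta2\psi(d)^2=\max_{\lambda\ge0}\{-\langle G\lambda,d\rangle-\frac1{2\beta}(\mathbf 1^\top\lambda)^2\}$. Quadratic programming duality then gives

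$$d^\dagger=g_0+G\lambda^*,\qquad \lambda^*\in\arg\min_{\lambda\ge0}\ \|g_0+G\lambda\|^2+\beta^{-1}(\mathbf 1^\top\lambda)^2. \tag{5}$$

As with CAGrad, each step requires only a convex problem in $K$ variables.

**Theorem 3 (Avoidance for any number of tasks).** For every $K\ge2$, the iteration $\theta_{t+1}=\theta_t-\alpha d^\dagger(\theta_t)$ has the following properties.

1. $d^\dagger$ solves (1) with $c$ replaced by some $c(\theta)\in[0,c]$, so (2) holds. Moreover, $d^\dagger\ne g_0$ exactly when $\langle g_i,g_0\rangle<0$ for some $i$.
2. For all but countably many $\alpha\le1/H$, the union of the basins of all regular saddles is null.

## 4 Related Work

**Multi-task optimization.** The guarantees we know for CAGrad on nonconvex losses are all of first order. They include the original theorem [12], the Pareto stationarity rates for $c\ge1$ of Hu et al. [9], and the analysis of a clipped variant by Chen et al. [5]. Quinton and Rey [15] study axiomatic properties of the CAGrad direction. Boudou et al. [4] show that non-affine aggregation can destroy the monotonicity of gradient fields in convex learning. Xiao et al. [18] replaced the ball in (1) by a regularizer before us. The penalty in (4) is chosen so that the direction stays in the ball and is a proximal map of its center.

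**Saddle avoidance.** Lee et al. [10, 11] treat GD and other methods with smooth update maps. Muşat and Boumal extend this to a line search [13] and to varying step sizes [14]. Lemma 2 below adapts their use of the Luzin $N^{-1}$ property at generic step sizes. Saddles can attract GD when the loss is only $C^1$ [6]. In Theorem 1 the losses can be quadratic, and all the nonsmoothness comes from the aggregation rule.

We use several other known techniques. Lemma 1 is an application of the Poincaré–Melnikov method [8]. The level-crossing argument in Appendix A.3 follows the treatment of Lyapunov functions in [3]. Blow-up coordinates were used for saddle avoidance of gradient flows in [1].

## 5 Example

Theorem 2 excludes saddles at which both task gradients vanish. Such points occur in neural networks, for instance at the origin of a two-layer linear network. The next example shows that they can trap CAGrad with high probability.

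Write $\theta=(x,y)\in\mathbb R^{m-1}\times\mathbb R$. Let $\kappa=1+3/c$ and $0<\epsilon<(1-c)/(2\kappa)$, and set

$$L_0=\tfrac12(\|x\|^2-y^2),\qquad L_1=\tfrac\epsilon2(\|x\|^2+\kappa y^2),\qquad L_2=2L_0-L_1 .$$

We may take $H=3$.

**Proposition 4.** For $\theta_0\sim\mathcal N(0,I)$ and any $\alpha\le1/3$, CAGrad converges to the strict saddle $0$ with probability at least $1-2e^{-c^2m/34}$.

*Proof.* For $\theta\ne0$, every feasible $d$ satisfies
$$\langle g_1,d\rangle\le2\epsilon\kappa\|\theta\|^2<(1-c)\|\theta\|^2\le\langle g_0,d\rangle .$$
Thus task 1 is the worst task on the whole ball, and
$$d=\big((1+\nu)x,\ (\nu\kappa-1)y\big),\qquad \nu=c\|\theta\|/\|(x,\kappa y)\|.$$
On the cone $\kappa|y|\le\|x\|$ we have $c/\sqrt2\le\nu\le c$, and hence $1\le1+\nu\le\nu\kappa-1\le3$. The cone is therefore invariant, and $\|\theta_{t+1}\|\le(1-\alpha)\|\theta_t\|$ on it. Outside the cone, $|y|/\|\theta\|>c/\sqrt{17}$. Each of these two spherical caps has measure at most $e^{-c^2m/34}$, by the bound $e^{-ms^2/2}$ for the cap $\{y/\|\theta\|\ge s\}$ [2]. ∎

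## 6 Conclusion

CAGrad inherits the first-order guarantee of GD, but not its avoidance of saddles. Robust traps appear as soon as there are three tasks, and an adaptive radius removes them at all regular saddles. Our results do not say how often traps arise in trained networks, and we have not tested (4) empirically. It remains open whether Theorem 2 holds without (G) and up to $\alpha=1/H$, and whether a regular saddle with a single negative eigenvalue can be a robust trap.

## A Proof Details

We translate so that $\theta^*=0$ and $L_0(0)=0$, and write $Q(x)=x^\top Ax$.

### A.1 The Trap

**Lemma 1.** In every dimension at least three, there are vectors $k,\ell$ with $\ell^\top k=1$, and an invertible symmetric matrix $B$ with exactly two negative eigenvalues, such that (3) has an asymptotically stable periodic orbit.

*Proof.* It suffices to treat dimension three, since we may take $B=I$ and $k=\ell=0$ on further coordinates. Write $\sigma=\sigma(s)$ and $z=s-\sigma$. For a constant $\Delta$ chosen below, consider

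$$\dot s=v+\epsilon(\Delta\sigma-2z),\qquad \dot v=b-\sigma+z,\qquad \dot b=-\epsilon z. \tag{6}$$

With $Y=(s,v,b)$, this reads $\dot Y=-CY+k\sigma(\ell^\top CY)$, where

$$C=\begin{pmatrix}2\epsilon&-1&0\\-1&0&-1\\ \epsilon&0&0\end{pmatrix},\qquad k=\begin{pmatrix}\epsilon(\Delta+2)\\-2\\ \epsilon\end{pmatrix},\qquad \ell=\begin{pmatrix}0\\0\\1/\epsilon\end{pmatrix}.$$

We have $\ell^\top k=1$ and $\det(pI+C)=p^3+2\epsilon p^2-p+\epsilon$. For small $\epsilon>0$, the eigenvalues of $C$ are therefore real and equal to $1+O(\epsilon)$, $-1+O(\epsilon)$ and $-\epsilon+O(\epsilon^2)$. Diagonalizing $C$ puts (6) in the form (3). It remains to find a stable periodic orbit of (6).

*The unperturbed system.* The energy $\mathcal E=\frac12v^2+\int_0^s(\sigma-z)\,ds'-bs$ satisfies

$$\dot{\mathcal E}=\epsilon\big[(\sigma-z-b)(\Delta\sigma-2z)+sz\big].$$

Let $\epsilon=0$, so that $\mathcal E$ and $b$ are constant. Take $2\mathcal E=1+u^2$ with $0<u<1$, and $|b|$ small. In $|s|\le1$ the motion is harmonic, and it reaches $s=\pm1$ with speed $v_\pm=\sqrt{u^2\pm2b}$. Beyond $s=\pm1$ it makes the excursion

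$$|z|=(1\mp b)\Big(1-\frac{\cosh t}{\cosh t_\pm}\Big),\qquad |t|\le t_\pm,\qquad \tanh t_\pm=\frac{v_\pm}{1\mp b},$$

with time measured from the turning point. The orbit is thus periodic and crosses $s=0,\pm1$ transversally. Over the two excursions,

$$\int|z|\,dt=2(1\mp b)(t_\pm-\tanh t_\pm)=2\sum_{j\ge1}\frac{v_\pm^{2j+1}}{(2j+1)(1\mp b)^{2j}}. \tag{7}$$

*The return map.* The field (6) is affine on each of three slabs, and the crossings are transversal. Hence the return map to $\{s=0,\ v>0\}$ is smooth in $(\mathcal E,b,\epsilon)$ near each of these orbits. It has the form

$$(\mathcal E,b)\mapsto(\mathcal E,b)+\epsilon(M_1,M_2)+O(\epsilon^2),$$

where, integrating over the unperturbed orbit,

$$M_1=\oint\big[(\sigma-z-b)(\Delta\sigma-2z)+sz\big]dt,\qquad M_2=-\oint z\,dt .$$

By (7), $M_2(\mathcal E,0)=0$ and $\partial_bM_2(\mathcal E,0)<0$. Since $\sigma z=|z|$,

$$M_1(\mathcal E,0)=\Delta I_0-I_1,\qquad I_0=\oint(\sigma^2-|z|)\,dt,\qquad I_1=\oint(|z|-3z^2)\,dt .$$

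As $u\downarrow0$ we have $\max|z|\to0$ and $t_\pm\to0$. So $I_0\to\pi$, and $I_1\to0$ through positive values. By the mean value theorem, there is a small $u_0$ at which $I_0>0$ and $I_1/I_0$ has positive derivative. Set $\Delta=(I_1/I_0)(u_0)$.

At $u=u_0$ and $b=0$, the map $(M_1,M_2)$ vanishes, and its Jacobian is triangular with negative diagonal. For small $\epsilon>0$, the implicit function theorem gives a fixed point of the return map whose two multipliers lie strictly inside the unit circle. ∎

**Proof of Theorem 1.**

*Step 1: coordinates adapted to $c$.* Write $\mathbb R^m=\mathbb Re\oplus W$, where $e$ is a unit vector and $W=e^\perp$. Let $\Pi$ be the orthogonal projection onto $W$, and take $B,k,\ell$ on $W$ from Lemma 1.

Fix $0<\kappa<\|k\|^{-2}$ and put $w=\ell-\kappa k$. Then $\langle w,k\rangle>0$, so $\langle w,\ell\rangle>\|w\|^2>0$. We can therefore choose $\zeta\in(0,1)$ with

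$$\frac{1-\zeta^2}{1-c^2\zeta^2}=1-\frac{\|w\|^2}{\langle w,\ell\rangle}.$$

Put $\bar n=\zeta w/\|w\|$ and $n=\bar n+\sqrt{1-\zeta^2}\,e$. On $W$, define $J=I-c^2\bar n\bar n^\top$ and $N=I-\bar n\bar n^\top$. Then $J^{-1/2}NJ^{-1/2}=I-ww^\top/\langle w,\ell\rangle$, and this matrix maps $\ell$ to $\kappa k$.

Since $0<c<1$, there is $\rho>0$ with $\rho=c\|e+\rho n\|$. Set

$$\bar g=e+\rho n,\qquad q=(\rho\kappa)^{-1/2}J^{-1/2}\ell,\qquad \bar A=J^{-1/2}BJ^{-1/2},$$

and extend $\bar A$ by $\bar Ae=0$. Then $\rho\,q^\top Nq=1$. The substitution $\xi=\sqrt{\rho\kappa}\,J^{1/2}y$ turns (3) into

$$\dot\xi=X(\xi):=-J\bar A\xi+\rho Nq\,\sigma(q^\top J\bar A\xi).$$

Thus $X$ has an asymptotically stable periodic orbit $\Gamma$.

*Step 2: a trapping region.* Let $U_0$ be a closed $\varepsilon$-neighborhood of $\Gamma$ inside its domain of attraction. Choose $T$ so that the flow maps $U_0$ into the $\varepsilon/2$-neighborhood at all times $\ge T$. Let $U_1$ be a closed ball containing the unit neighborhood of all forward trajectories from $U_0$.

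Since $X$ is Lipschitz, Gronwall's inequality gives $\alpha_0\in(0,1]$ and $\varepsilon_0>0$ with the following property. If $\alpha\le\alpha_0$, $\xi_0\in U_0$, and

$$\|\xi_{t+1}-\xi_t-\alpha X(\xi_t)\|\le\alpha\varepsilon_0\quad\text{as long as }\xi_t\in U_1, \tag{8}$$

then the sequence stays in $U_1$ for $\lceil T/\alpha\rceil$ steps and is then back in $U_0$. By induction it never leaves $U_1$.

*Step 3: the reference data.* For small $\eta>0$, let

$$a_1=-n+\eta q,\qquad a_2=-n-\eta q,\qquad a_i=\frac{2n}{K-2}\quad(i\ge3),$$

$$A=\bar A+\eta\big(\bar ge^\top+e\bar g^\top-\langle\bar g,e\rangle ee^\top\big).$$

The $W$-block of $A$ is $\bar A|_W$. Its Schur complement is $\eta\langle\bar g,e\rangle+O(\eta^2)>0$. Hence $A$ is invertible with exactly two negative eigenvalues.

Since $Ae=\eta\bar g$, for $\xi\in U_1$ we have $A(e+\eta^2\xi)=\eta g$, where $g=\bar g+\eta\bar A\xi+O(\eta^2)$. All error terms here and below are uniform on $U_1$.

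Consider (1) with center $g$ and task vectors $a_i$. On its feasible ball,
$$\langle n,d\rangle\ge\langle n,g\rangle-c\|g\|=\langle n,e\rangle+O(\eta)>0 .$$
So tasks $i\ge3$ are never the worst, and the problem is to minimize $\langle n,d\rangle+\eta|\langle q,d\rangle|$. No subgradient of this function vanishes. Its minimizers therefore form a convex subset of the bounding sphere, so there is only one. It satisfies

$$d=g-c\|g\|\frac{n+\eta\tau q}{\|n+\eta\tau q\|},\qquad \tau\in\operatorname{Sign}\langle q,d\rangle,$$

where $\operatorname{Sign}$ is the subdifferential of $|\cdot|$. Using $c\|g\|=\rho+\eta c^2\langle\bar n,\bar A\xi\rangle+O(\eta^2)$, we obtain

$$\langle e,d\rangle=1+O(\eta),\qquad \Pi d=\eta\,(J\bar A\xi-\rho\tau Nq)+O(\eta^2).$$

In particular, $\langle q,d\rangle=\eta\,(q^\top J\bar A\xi-\tau+O(\eta))$. The relation $\tau\in\operatorname{Sign}(s-\tau)$ is equivalent to $\tau=\sigma(s)$, so $\tau=\sigma(q^\top J\bar A\xi)+O(\eta)$. By homogeneity, the unique solution for the center $A(e+\eta^2\xi)$ satisfies

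$$\langle e,d\rangle=\eta+O(\eta^2),\qquad \Pi d=-\eta^2X(\xi)+O(\eta^3). \tag{9}$$

*Step 4: the actual iteration.* Take losses whose local data lie in a neighborhood $\mathcal U$ of the reference data. Let $\theta=r(e+\eta^2\xi)$ with $0<r<r_0$ and $\xi\in U_1$. Then $d(\theta)/r$ solves (1) with center $g_0(\theta)/r$ and task vectors $g_i(\theta)$.

These inputs are uniformly close to those of Step 3 when $\mathcal U$ and $r_0$ are small; only $r_0$ depends on the losses. The solution set of (1) is upper semicontinuous in its inputs, and it is a single point on the compact family of reference inputs. We may therefore arrange that $d(\theta)/r$ is within $\eta^3$ of the reference solution. Then (9) gives

$$r_{t+1}=r_t\big(1-\alpha\eta+O(\alpha\eta^2)\big),\qquad \xi_{t+1}=\xi_t+\alpha X(\xi_t)+O(\alpha\eta),$$

with constants independent of $\alpha$ and $\eta$.

Fix $\eta$ so small that (8) holds and $0<r_{t+1}\le(1-\alpha\eta/2)r_t$. Then fix $\mathcal U$ and $r_0$ as above. Every orbit starting with $0<r<r_0$ and $\xi\in\operatorname{int}U_0$ keeps $\xi_t\in U_1$ and converges linearly to $0$. This proves part 2. Part 1 holds after shrinking $\mathcal U$.

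*Step 5: all tasks can be improved.* Let $K=3$. For the reference data, $a_1$ and $a_2$ are linearly independent, so the saddle is regular. The matrix $\bar A$ is negative definite on a plane in $W$, and this plane contains a nonzero $\xi\perp q$. The vector $v=\xi-\frac{\langle n,\xi\rangle}{\langle n,e\rangle}e$ is orthogonal to all $a_i$. Also $Q(v)=\xi^\top\bar A\xi+O(\eta)<0$, provided $\eta$ was chosen small enough.

After shrinking $\mathcal U$, all data in it have independent $a_1,a_2$ and admit such a vector $v$. Choose $v'$ with
$$\langle a_i,v'\rangle=\tfrac12v^\top\big(A-\nabla^2L_i(0)\big)v\qquad(i=1,2).$$
This also holds for $i=3$, because both sides sum to zero over $i$. Hence $L_i(sv+s^2v')=L_i(0)+\frac{s^2}2Q(v)+o(s^2)$ for all three tasks, which proves part 3. ∎

### A.2 Two Lemmas on Null Sets

**Lemma 2.** Let $d(\theta)$ be a semialgebraic function of $(g_1(\theta),\dots,g_K(\theta))$, as in (1) or (4). For all but countably many $\alpha$, preimages of null sets under $\theta\mapsto\theta-\alpha d(\theta)$ are null.

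*Proof.* By $C^1$ cell decomposition [17, Ch. 7], the domain of a semialgebraic map splits into finitely many cells, on each of which the map agrees with a $C^1$ map defined on an open set. So there are finitely many $C^1$ maps $d^j$, on open subsets of $\mathbb R^m$, such that $d(\theta)$ always equals one of the $d^j(\theta)$.

Fix $j$. Each point belongs to at most $m$ of the sets $Z_\alpha=\{\det(I-\alpha Dd^j)=0\}$. Hence only countably many $Z_\alpha$ have positive measure. For every other $\alpha$, the map $\theta-\alpha d^j(\theta)$ is a local diffeomorphism outside a null set, so its preimages of null sets are null. ∎

For such $\alpha$, a basin is null once we find a null set that every orbit converging to $0$ eventually enters.

**Lemma 3.** Let $A$ be invertible with a negative eigenvalue. Suppose that maps $\Phi_\theta:\mathbb R^m\to\mathbb R^m$ satisfy the following for $\theta,\theta'$ near $0$, all $g,g'$, and constants $\kappa>1/2$ and $C$:

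- (a) $\|\Phi_\theta(g)-g\|\le c\|g\|$;
- (b) $\langle g-g',\Phi_\theta(g)-\Phi_\theta(g')\rangle\ge\kappa\|\Phi_\theta(g)-\Phi_\theta(g')\|^2$;
- (c) $\|\Phi_\theta(g)-\Phi_{\theta'}(g)\|\le C\|\theta-\theta'\|\|g\|$.

Let $d(\theta)=\Phi_\theta(g_0(\theta))$ and $\alpha\le1/H$. For small $r$, the set $S$ of points whose orbit stays in $\{\|\theta\|<r\}$ and tends to $0$ is null.

*Proof.* Constants below may depend on $\alpha$, but not on $r$. Along an orbit from $S$, the loss decreases to $0$. By (2) and the invertibility of $A$,

$$C^{-1}\|\theta_t\|^2\le L_0(\theta_t)-L_0(\theta_{t+1})\le L_0(\theta_t)\le\tfrac H2\|\theta_t\|^2 .$$

So the loss decays geometrically, and $\|\theta_t\|\le Cr\varrho^t$ for some $\varrho<1$.

Take two such orbits, and put $\delta_t=\theta_t-\theta'_t$ and $D_t=d(\theta_t)-d(\theta'_t)$. We have $g_0(\theta_t)-g_0(\theta'_t)=A\delta_t+O(r\varrho^t\|\delta_t\|)$. By (c), replacing $\Phi_{\theta'_t}$ with $\Phi_{\theta_t}$ changes $D_t$ by $O(r\varrho^t\|\delta_t\|)$. Thus (b) gives $\|D_t\|\le C\|\delta_t\|$ and

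$$\langle A\delta_t,D_t\rangle\ge\kappa\|D_t\|^2-Cr\varrho^t\|\delta_t\|^2 .$$

Since $\delta_{t+1}=\delta_t-\alpha D_t$ and $\alpha\|A\|\le1$,

$$Q(\delta_{t+1})\le Q(\delta_t)-\alpha(2\kappa-1)\|D_t\|^2+Cr\varrho^t\|\delta_t\|^2 .$$

Let $Z=\sum_t\|D_t\|^2$, which is finite. Cauchy–Schwarz gives $\|\delta_t\|^2\le2\|\delta_0\|^2+2\alpha^2tZ$. Summing over $t$ and using $\delta_t\to0$, we find

$$0\le Q(\delta_0)-\alpha(2\kappa-1)Z+Cr\big(\|\delta_0\|^2+Z\big).$$

For small $r$ this yields $Q(\delta_0)\ge-Cr\|\delta_0\|^2$, so $\delta_0$ cannot be an eigenvector for the smallest eigenvalue of $A$. Each line parallel to such an eigenvector therefore meets the Borel set $S$ at most once. By Fubini's theorem, $S$ is null. ∎

### A.3 Two Tasks

**Proof of Theorem 2.** By Lemma 2 we may ignore orbits that reach $0$ in finitely many steps.

*Step 1: a convex potential.* Near $0$, let $u=(g_1-g_2)/\|g_1-g_2\|$ and $P_u=I-uu^\top$, so that $u(0)=\hat a$. If $\langle u,d\rangle\ne0$ at the solution of (1), then one task is strictly worse there, and

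$$d=g_0+c\|g_0\|\,g_i/\|g_i\|. \tag{10}$$

Here $i=2$ if $\langle u,d\rangle>0$, and $i=1$ otherwise. If $\langle u,d\rangle=0$, then $d$ maximizes $\langle g_0,\cdot\rangle$ on the section of the ball by $u^\perp$, so

$$d=\Big(1+\frac{\sqrt{c^2\|g_0\|^2-\langle u,g_0\rangle^2}}{\|P_ug_0\|}\Big)P_ug_0. \tag{11}$$

Put $\chi(\theta)=\langle\hat a,A\theta\rangle/\|A\theta\|$. As $\theta\to0$:

- case (10) with $i=2$ forces $\chi\ge c-o(1)$;
- case (10) with $i=1$ forces $\chi\le-c+o(1)$;
- case (11) forces $|\chi|\le c+o(1)$.

Define

$$\phi(g)=\begin{cases}\frac12\big(\|g\|-c|\langle\hat a,g\rangle|\big)^2,&|\langle\hat a,g\rangle|\ge c\|g\|,\\[2pt] \frac12(1-c^2)\|Pg\|^2,&\text{otherwise.}\end{cases}$$

On the common boundary the values agree, and both gradients equal $(1-c^2)Pg$. Each of the three pieces is the restriction of a convex function with Lipschitz gradient, and the pieces cut every line into finitely many intervals. Hence $\phi$ is convex with Lipschitz gradient. It is also $2$-homogeneous and positive away from $0$. Comparing $\nabla\phi$ with (10) and (11) gives

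$$d(\theta)=\gamma(\theta)\big(\nabla\phi(A\theta)+o(\|\theta\|)\big), \tag{12}$$

where the scalar $\gamma$ lies between two positive constants.

*Step 2: a monotone Rayleigh quotient.* Consider the homogeneous flow $\dot x=-\nabla\phi(Ax)$. Along it, $\frac{d}{dt}Q(x)=-4\phi(Ax)$. Let $\Sigma$ be the compact set of unit vectors whose forward trajectory keeps $Q\ge0$. On such a trajectory $Q>0$ and $\int_0^\infty\|x\|^2dt<\infty$. Since $\|\dot x\|\le C\|x\|$, it follows that $x(t)\to0$.

On $\{Q>0\}$, define $R(x)=2\phi(Ax)/Q(x)$ and $p(x)=R(x)x-\nabla\phi(Ax)$. Direct differentiation gives

$$\nabla R=-2Ap(x)/Q(x),\qquad \dot R=-2Q(p(x))/Q(x).$$

Let $E\subset\Sigma$ be the compact set of unit vectors with $Q>0$ and $p=0$. These are fixed directions of the flow. The set $R(E)$ is finite, because a $C^1$ semialgebraic function has finitely many critical values.

We claim that $\dot R<0$ on $\Sigma\setminus E$. Let $\delta$ be the difference of two trajectories that tend to $0$. The gradient of a convex function with Lipschitz gradient is cocoercive (the Baillon–Haddad theorem [16]). So $\frac d{dt}Q(\delta)\le-\kappa\|\dot\delta\|^2$ for some $\kappa>0$, and therefore

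$$Q(\delta(0))\ge\kappa\|\delta(T)-\delta(0)\|^2/T\qquad\text{for all }T>0 .$$

Let $x_0=x(0)\in\Sigma$. Apply this to the trajectories $x(\cdot+s)$ and $(1-sR(x_0))\,x(\cdot)$, divide by $s^2$, and let $s\downarrow0$. We get

$$Q(p(x_0))\ge\kappa\,\|\dot x(T)+R(x_0)x(T)-p(x_0)\|^2/T .$$

If $p(x_0)\ne0$, the right side is positive for large $T$. This proves the claim.

*Step 3: directions approach $E$.* Let $V$ be an open neighborhood of $E$ in the sphere. We show that, for all small $\alpha$, every orbit converging to $0$ has $x_t:=\theta_t/\|\theta_t\|\in V$ for large $t$.

Assign the duration $\alpha\gamma(\theta_t)$ to step $t$. Fix a time horizon and an accuracy. By (12) and Gronwall's inequality, if $\alpha$ is small and $t$ is large, the rescaled orbit $(\theta_{t'}/\|\theta_t\|)_{t'\ge t}$ follows the flow from $x_t$ to that accuracy over that horizon. The bound on $\alpha$ does not depend on the orbit.

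Fix $\varepsilon>0$. By compactness, all unit vectors at distance at least $\varepsilon$ from $\Sigma$ reach $\{Q<0\}$ within a common time and with a common margin. An orbit following one of them would reach $L_0<0$, and could not converge to $0$. Hence, for small $\alpha$, eventually $\operatorname{dist}(x_t,\Sigma)<\varepsilon$. If $\Sigma$ is empty, there are no such orbits and we are done.

Let $\varphi$ be the normalized time-one map of the flow. Sampling the directions at intervals of duration $1+O(\alpha)$ gives a sequence $y_j$ that eventually satisfies

$$\operatorname{dist}(y_j,\Sigma)<\varepsilon,\qquad \|y_{j+1}-\varphi(y_j)\|<\varepsilon .$$

Choose an open neighborhood $V'$ of $E$ whose normalized trajectories stay in a compact subset of $V$ up to time $2$. By Step 2, there is $h\in(0,1)$ with $R-R\circ\varphi\ge2h$ on $\Sigma\setminus V'$. Choose finitely many levels $\lambda\notin R(E)$ so that every open interval of length $h$ in $[\min_\Sigma R-1,\max_\Sigma R+1]$ contains one.

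For $x\in\Sigma$ and each level, $R(x)\le\lambda$ implies $R(\varphi(x))<\lambda$. By compactness, if $\varepsilon$ is small enough, then for all large $j$,

$$R(y_j)\le\lambda\ \Rightarrow\ R(y_{j+1})\le\lambda,\qquad\quad y_j\notin V'\ \Rightarrow\ R(y_{j+1})\le R(y_j)-h .$$

Each visit outside $V'$ thus crosses a level that is never crossed again. So $y_j\in V'$ eventually. Between samples the orbit follows the flow, so $x_t\in V$ eventually.

*Step 4: each remaining case is null.* A point $x\in E$ with $|\chi(x)|\le c$ satisfies $(1-c^2)PAx=R(x)x$ with $R(x)>0$. It is therefore an eigenvector as in (G). So there are finitely many such points, and all have $|\chi|<c$.

By compactness of $E$, we can take $V$ to be the union of $\{\chi>c'\}$ and $\{\chi<-c'\}$, for some $c'>c$, and of small balls around these finitely many points. The pieces are at positive distance from one another, while $\|x_{t+1}-x_t\|=O(\alpha)$. So $x_t$ eventually stays in one piece.

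In either of the first two pieces, the orbit eventually follows (10) with a fixed $i$. The map $\Phi_\theta(g)=g+c\|g\|g_i(\theta)/\|g_i(\theta)\|$ satisfies (a) and (c) of Lemma 3. For (b), put $v=g-g'$ and $D=\Phi_\theta(g)-\Phi_\theta(g')$. Then $\|D-v\|\le c\|v\|$, so
$$2\langle v,D\rangle\ge\|D\|^2+(1-c^2)\|v\|^2\ge\tfrac2{1+c}\|D\|^2 .$$
Lemma 3 applies with $\kappa=1/(1+c)$, and the orbit enters a fixed null set.

In a ball around an eigenvector $x^*$, the orbit eventually follows (11). Use the coordinates $\theta=r(x^*+\xi)$ with $\xi\perp x^*$. The function $g_0(\theta)/r=\int_0^1\nabla^2L_0(s\theta)(x^*+\xi)\,ds$ is $C^1$ across $r=0$. So (11) reads $d=r\tilde d(r,\xi)$, with $\tilde d$ of class $C^1$ near $(0,0)$. Put $\mu=\langle x^*,\tilde d\rangle$, and note that $\mu(0,0)>0$. In the variable $\omega=(r,\xi)$, the update is $\omega\mapsto\omega+\alpha F_\alpha(\omega)$, where

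$$F_\alpha=\Big(-r\mu,\ \frac{\mu\,(x^*+\xi)-\tilde d}{1-\alpha\mu}\Big).$$

The matrix $\Lambda=DF_0(0)$ is block triangular. Since $\hat a$ is orthogonal to $x^*$ and to $\tilde d(0,\xi)$, the $\hat a$-component of $F_0(0,\xi)$ is $\mu\langle\hat a,\xi\rangle$. Hence $\mu(0,0)$ is an eigenvalue of $\Lambda$.

Pick $\nu\in(0,\mu(0,0))$ that is not the real part of an eigenvalue. Solving Lyapunov equations on the stable and unstable subspaces of $\Lambda-\nu I$ gives a symmetric matrix $\Theta$ that has a positive direction and satisfies $\Theta\Lambda+\Lambda^\top\Theta\succ2\nu\Theta$. As $\alpha\to0$, $F_\alpha\to F_0$ in $C^1$. So there is a ball around $\omega=0$, independent of small $\alpha$, in which the difference of any two orbits satisfies

$$\delta_{t+1}^\top\Theta\delta_{t+1}\ge(1+2\alpha\nu)\,\delta_t^\top\Theta\delta_t .$$

Two orbits that never leave this ball must have $\delta_0^\top\Theta\delta_0\le0$. Their initial points therefore form a null set, by Fubini's theorem along a positive direction of $\Theta$.

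Choose the balls in $V$ to fit inside these coordinate balls, and then choose $\alpha_0$. Every orbit converging to $0$ enters one of finitely many null sets, and Lemma 2 completes the proof. ∎

### A.4 The Adaptive Radius

**Proof of Theorem 3.** Part 1 is trivial when $M=0$, so assume $M>0$. Let $\Phi_\theta(g)$ be the minimizer in (4) with $g_0$ replaced by $g$. This is the proximal map of the convex function $\frac\beta2\psi^2$. It is therefore firmly nonexpansive [16], which is condition (b) of Lemma 3 with $\kappa=1$.

For $d=\Phi_\theta(g)$, optimality gives $g-d=\beta\psi(d)p$ with $p\in\partial\psi(d)$. Since $\psi$ is positively homogeneous and $1$-Lipschitz, $\langle p,d\rangle=\psi(d)$ and $\|p\|\le1$. Hence

$$\langle g-d,d\rangle=\beta\psi(d)^2\ge\|g-d\|^2/\beta. \tag{13}$$

Adding $\|g-d\|^2$ gives $\langle g-d,g\rangle\ge\|g-d\|^2/c$. So $\|d-g\|\le c\|g\|$, which is condition (a).

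If $\psi(g_0)=0$, then $d^\dagger=g_0$ and we take $c(\theta)=0$. Otherwise (13) shows that $d^\dagger\neq g_0$ and $\psi(d^\dagger)>0$. By (4), every $d$ with $\|d-g_0\|\le\|d^\dagger-g_0\|$ has $\psi(d)\ge\psi(d^\dagger)>0$. So $d^\dagger$ solves (1) with $c(\theta)=\|d^\dagger-g_0\|/\|g_0\|\le c$. This proves part 1.

Now let $0$ be a regular saddle. Near $0$, the matrix $G$ is Lipschitz in $\theta$. By affine independence, $\Omega=G^\top G+\beta^{-1}\mathbf 1\mathbf 1^\top$ is uniformly positive definite there. By (5), $\Phi_\theta(g)=g+G\lambda$, where $\lambda$ minimizes $\frac12\lambda^\top\Omega\lambda+\lambda^\top G^\top g$ over $\lambda\ge0$. Comparison with $\lambda=0$ gives $\|\lambda\|\le C\|g\|$. Adding the optimality inequalities at $\theta$ and $\theta'$ gives

$$\|\lambda-\lambda'\|\le C\big\|(\Omega-\Omega')\lambda'+(G-G')^\top g\big\|\le C\|\theta-\theta'\|\|g\| .$$

This yields condition (c). By Lemmas 2 and 3, the basin of $0$ is null for all $\alpha\le 1/H$ outside the countable set of Lemma 2, which does not depend on the saddle. Regular saddles are isolated stationary points, so there are at most countably many of them. Part 2 follows. ∎
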